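\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\C{{\mathcal{C}}}
\def\K{{\mathcal{K}}}
\def\N{{\mathfrak{N}}}

\begin{document}

\title{On the Maximum Entropy of a Sum under General Costs: Exact Conditions for Optimality and Attainability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest differential entropy of $X+N$ in $\R^d$ under an average cost constraint on the input $X$. The input may depend on the noise $N$, or it may be required to be independent of it, which gives channel capacity. We assume that the noise has finite differential entropy and that its integer part has finite entropy. For the dependent problem and any Borel cost, possibly infinite, we give a pointwise condition that is necessary and sufficient for optimality. For lower semicontinuous costs that are finite on a set of positive measure, we determine exactly when the maximum exists at every cost level. The criterion involves the cost alone and is the same for both problems. These results replace sufficient conditions of Piera, who treated smooth convex costs on the line and required quadratic growth for existence. On the line we also show that, among $\C^2$ costs whose derivative tends to $\pm\infty$ at $\pm\infty$, only the convex ones admit for every noise an optimal input that is a function of the noise. Finally, under a power constraint and for noise with finite variance and a continuous positive density on an interval, the identity proposed by Piera between the optimal outputs of the two problems holds at arbitrarily large powers only if the noise is Gaussian.
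\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{very} transmitter operates under restrictions. Its energy is limited, its amplifier saturates, and its signals may have to come from a fixed constellation. Each of these can be written as $\E G(X)\leq\beta$ for a cost function $G$, which in general is neither convex nor finite. The capacity of additive noise channels under such constraints has a long literature; see for example \cite{Smith,Tch,Zhang}. Fahs and Abou-Faycal \cite{FA} gave general sufficient conditions for it to be finite and achievable. These include assumptions on the noise density and a cost growing faster than $\ln|x|$.

Computing capacity amounts to maximizing $h(X+N)$ over inputs independent of $N$. Cover and Zhang \cite{CZ} studied the entropy of a dependent sum with both marginals fixed. Piera \cite{P} fixed only the law of the noise and imposed a cost constraint on the input. He worked on the line, with $G$ convex and $\C^1$, and with a $\C^1$ noise density that is positive on an interval. His Theorem 1 states that a solution $g$ of an Euler-Lagrange boundary value problem, if there is one, gives an optimal input $X=g(N)$. His Theorem 2 states that an optimum exists if $G$ grows at least quadratically, and that capacity is then achievable for three classes of noise densities.

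The Lagrangian of the dependent problem is one step of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. Its first order conditions are known for strictly convex costs \cite{Agueh} and for continuous costs on compact spaces \cite{BC}; see also \cite{LBD} for a quadratic constraint. In the absence of noise, it is known that a finite maximum entropy can fail to be attained beyond a critical cost level \cite{HT}.

In this paper we give necessary and sufficient conditions, in every dimension and without convexity. The noise is only required to have finite differential entropy and an integer part of finite entropy. Theorem \ref{char} characterizes the optimal dependent inputs for every Borel cost. Theorem \ref{att} settles existence for lower semicontinuous costs. To describe it, let $G_k$ be the minimum of $G$ on the cube $k+[0,1]^d$, and let $\lambda_c$ be the infimum of those $\lambda\geq0$ for which $\sum_ke^{-\lambda G_k}$ converges, the sum being over the $k\in\Z^d$ with $G_k<\infty$. Both suprema are finite exactly when $\lambda_c<\infty$. If so, and if $G$ is finite on a set of positive measure, each of them is attained at every cost level if and only if
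$$
\lambda_c=0\qquad\text{or}\qquad\sum_k|G_k|e^{-\lambda_cG_k}=\infty.
$$
Otherwise it is attained up to a finite threshold and not beyond. Quadratic growth \cite{P} and super-logarithmic growth \cite{FA} are both special cases of $\lambda_c=0$. We know of no earlier exact criterion for either problem.

We then return to the line. For convex $\C^1$ costs, the boundary value problem of \cite{P} is solvable exactly when $G(x)\to\infty$ as $|x|\to\infty$ (Corollary \ref{curve}). For $\C^2$ costs with $G'(x)\to\pm\infty$ as $x\to\pm\infty$, convexity is necessary for the reduction to inputs $g(N)$ (Theorem \ref{graph}). Two assertions of \cite{P} are not extended here, because they are false in general. One is the uniqueness of the optimal input (Remark \ref{huber}). The other is that the capacity-achieving output is also a dependent optimum at a smaller cost level (Theorem \ref{gauss}).

Section \ref{setting} fixes the setting. Section \ref{main} characterizes the optimum and Section \ref{existence} decides when it exists. Sections \ref{curves} and \ref{capacity} treat optimal curves and capacity-achieving outputs on the line. Section \ref{examples} contains examples, and Section \ref{gain} bounds the entropy gained through dependence.

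\section{General Setting and Notation}
\label{setting}

We write $\ell$ for Lebesgue measure, $\Lambda_Y$ for the law of $Y$, $H$ for Shannon entropy, $D$ for relative entropy, and $\lfloor\cdot\rfloor$ for the coordinatewise integer part. The entropy $h(Y)=-\int q\ln q\,d\ell$ is \textit{well defined} if $Y$ has a density $q$ with $\int q|\ln q|\,d\ell<\infty$.

We use two elementary facts. First, $t|\ln t|\leq r|\ln r|+r$ for $0\leq t\leq r$. Hence a density has well defined entropy if it is bounded by a multiple of the maximum of two densities that do. Second, let $J=\lfloor Y\rfloor$ satisfy $H(J)<\infty$, and let $\upsilon$ be the uniform law on $[0,1]^d$. Then
\begin{equation}\label{split}
h(Y)=H(J)-D(\Lambda_{J,Y-J}\|\Lambda_J\otimes\upsilon),
\end{equation}
and $h(Y)$ is well defined exactly when this divergence is finite. That is the case if $Y$ has a bounded density.

The noise belongs throughout to the class $\N_d$ of random vectors $N$ in $\R^d$ with $h(N)$ well defined and $H(\lfloor N\rfloor)<\infty$. The last condition follows from $\E\ln(1+|N|)<\infty$, so $\N_1$ contains every noise considered in \cite{P}. We set
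$$
M\doteq\lfloor N\rfloor,\qquad c_N\doteq H(M)+d\ln2.
$$

A \textit{cost function} is a Borel map $G:\R^d\to(-\infty,\infty]$ with $\alpha_0\doteq\inf G<\infty$. An amplitude constraint is imposed by setting $G=\infty$ outside the allowed set. An \textit{input} is a random vector $X$ jointly distributed with $N$; all joint laws are allowed. Its output is $Y=X+N$, and likewise $Y'=X'+N$. Let $\Sigma^\dag$ be the class of inputs with $\E|G(X)|<\infty$ and $h(Y)$ well defined, and let $\Sigma^\ddag$ be the subclass of inputs independent of $N$. The symbol $*$ stands for either $\dag$ or $\ddag$. We set
$$
h^*(\beta)\doteq\sup\{h(Y):X\in\Sigma^*,\ \E G(X)\leq\beta\},
$$
so that channel capacity is $h^\ddag(\beta)-h(N)$. An input attaining the supremum is \textit{optimal at level} $\beta$. Levels satisfy $\beta>\alpha_0$ unless stated otherwise.

For $\lambda\geq0$ put
$$
L_\lambda(X)\doteq h(Y)-\lambda\E G(X).
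$$
Both classes are closed under mixtures of joint laws, and both contain the constant inputs of finite cost. Thus $h^*$ is concave, non-decreasing, and at least $h(N)$ on $(\alpha_0,\infty)$. If it is finite at $\beta$, it has a supergradient $\lambda\geq0$ there, which we call a \textit{multiplier}. For any multiplier,
\begin{equation}\label{mult}
\sup_{X\in\Sigma^*}L_\lambda(X)\leq h^*(\beta)-\lambda\beta.
\end{equation}
An optimal input therefore maximizes $L_\lambda$ over $\Sigma^*$ and satisfies
\begin{equation}\label{slack}
\lambda\,(\E G(X)-\beta)=0.
\end{equation}

Finally we recall a standard argument, as in \cite{Top}. If $X$ maximizes $L_\lambda$ over $\Sigma^*$, then
\begin{equation}\label{pyth}
D(\Lambda_{Y'}\|\Lambda_Y)\leq L_\lambda(X)-L_\lambda(X'),\qquad X'\in\Sigma^*.
\end{equation}
Indeed, the mixture with weights $1-\epsilon$ and $\epsilon$ has an output law $\Lambda_\epsilon$ whose entropy is at least $(1-\epsilon)h(Y)+\epsilon h(Y')+\epsilon D(\Lambda_{Y'}\|\Lambda_\epsilon)$. Maximality gives (\ref{pyth}) with $\Lambda_\epsilon$ in place of $\Lambda_Y$. We then let $\epsilon\to0$ and use the lower semicontinuity of $D$. In particular, all maximizers of $L_\lambda$ have the same output law.

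\section{Optimum Characterization}
\label{main}

Let $X\in\Sigma^\dag$, and let $q$ be a finite Borel version of its output density. To first order, moving a small mass to the output point $y$ when the noise is $n$ earns $-\ln q(y)-\lambda G(y-n)$, up to a constant. This suggests the following condition: there is an $\ell$-null set $B$ such that, almost surely,
\begin{equation}\label{opt}
q(Y)e^{\lambda G(X)}\leq q(y)e^{\lambda G(y-N)}\quad\text{for all }y\notin B\text{ with }G(y-N)<\infty.
\end{equation}

We check sufficiency first. Assume (\ref{opt}) and let $X'\in\Sigma^\dag$. Realize $X$ and $X'$ on one probability space, conditionally independent given $N$. Since $Y'$ has a density, we may take $y=Y'$ in (\ref{opt}), so that
$$
-\ln q(Y')-\lambda G(X')\leq-\ln q(Y)-\lambda G(X)
$$
almost surely. Taking expectations gives (\ref{pyth}). If also $\E G(X)\leq\beta$ and (\ref{slack}) holds, then $D(\Lambda_{Y'}\|\Lambda_Y)\leq h(Y)-h(Y')$ whenever $\E G(X')\leq\beta$. Hence $X$ is optimal.

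For necessity we must perturb the input while keeping the output absolutely continuous, and $G$ has no regularity to help. We use a theorem of Kellerer \cite{Kel}, in the form applied to transport plans in \cite[Prop.~2.1]{BGMS}. Let $\mu,\nu$ be probability measures on Polish spaces $\mathcal U,\mathcal V$, and let $F\subseteq\mathcal U\times\mathcal V$ be Borel. \textit{If every coupling of $\mu$ and $\nu$ gives $F$ zero mass, then $F\subseteq(A\times\mathcal V)\cup(\mathcal U\times B)$ for some sets with $\mu(A)=\nu(B)=0$.}

Let $X$ be optimal and let $\lambda$ be a multiplier. Take $\mu=\Lambda_{N,Y}$, and let $\nu$ be the standard Gaussian law on $\R^d$, with density $\varphi\leq1$. Let $F$ be the set of points $((n,y),y')$ at which $G(y-n)$ and $G(y'-n)$ are finite and
$$
q(y')e^{\lambda G(y'-n)}<q(y)e^{\lambda G(y-n)}.
$$
Condition (\ref{opt}) follows if no coupling charges $F$. Suppose that some coupling does. For some $\eta\in(0,1)$ it then charges the subset of $F$ on which $|G(y-n)|$, $|G(y'-n)|$ and $|\ln q(y)|$ are at most $1/\eta$ and
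\begin{equation}\label{margin}
\ln q(y)+\lambda G(y-n)\geq\ln(q(y')+\eta)+\lambda G(y'-n)+\eta.
\end{equation}
Let $\sigma$ be the restriction of the coupling to this subset, with total mass $|\sigma|>0$. Its marginals in $y$ and $y'$ have densities $u\leq q$ and $v\leq\varphi$. For $0<\epsilon\leq\eta$ define a new law of noise and output by
$$
\mu_\epsilon\doteq\mu-\epsilon\sigma_{n,y}+\epsilon\sigma_{n,y'},
$$
where subscripts denote marginals. This is a probability measure with noise marginal $\Lambda_N$. Its output density $q_\epsilon=q-\epsilon u+\epsilon v$ lies between $(1-\epsilon)q$ and $q+\eta\varphi$. It therefore defines an input $X_\epsilon\in\Sigma^\dag$.

By convexity of $t\ln t$,
$$
q\ln q-q_\epsilon\ln q_\epsilon\geq\epsilon(u-v)(1+\ln q_\epsilon)
\geq\epsilon u\big[1+\ln((1-\epsilon)q)\big]-\epsilon v\big[1+\ln(q+\eta)\big],
$$
all terms being zero where $q_\epsilon=0$. Both $\ln q(y)$ and $\ln(q(y')+\eta)$ are bounded $\sigma$-almost everywhere. Integrating, subtracting $\lambda$ times the change in cost, and using (\ref{margin}), we obtain
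$$
L_\lambda(X_\epsilon)-L_\lambda(X)\geq\epsilon|\sigma|\,\big(\eta+\ln(1-\epsilon)\big).
$$
This is positive for small $\epsilon$, although $X$ maximizes $L_\lambda$. The contradiction completes the proof of the following theorem.

\begin{theorem}\label{char}
Let $N\in\N_d$, let $G$ be any cost function, and let $\beta>\alpha_0$. An input $X\in\Sigma^\dag$ with $\E G(X)\leq\beta$ attains $h^\dag(\beta)$ if and only if (\ref{slack}) and (\ref{opt}) hold for some $\lambda\geq0$. They then hold for every multiplier, and each $X'\in\Sigma^\dag$ with $\E G(X')\leq\beta$ satisfies
$$
D(\Lambda_{Y'}\|\Lambda_Y)\leq h^\dag(\beta)-h(Y').
$$
In particular, the optimal output law is unique.
\end{theorem}

\begin{remark}
The theorem covers arbitrary Borel amplitude constraints, including discrete constellations, and needs no separate boundary conditions. In transport language, $-\ln q$ is an optimal dual potential. When both marginals are prescribed and the cost takes infinite values, such potentials need not exist \cite{BGMS}.
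\end{remark}

\begin{remark}\label{finite}
If $G$ is finite everywhere, (\ref{opt}) implies $q>0$ almost everywhere. Multiplying (\ref{opt}) by $e^{-\lambda G(y-N)}$ and integrating in $y$ also gives
\begin{equation}\label{sup}
q(Y)e^{\lambda G(X)}\int e^{-\lambda G}\,d\ell\leq1\quad\text{almost surely}.
\end{equation}
In particular $\lambda>0$.
\end{remark}

\section{Attainability}
\label{existence}

In this section $G$ is lower semicontinuous, and we treat the two problems together. For $k\in\Z^d$ let $Q_k\doteq k+[0,1]^d$, let $x_k$ minimize $G$ over $Q_k$, and put $G_k\doteq G(x_k)$. With $\K\doteq\{k:G_k<\infty\}$, define
$$
Z(\lambda)\doteq\sum_{k\in\K}e^{-\lambda G_k},\qquad
\lambda_c\doteq\inf\{\lambda\geq0:Z(\lambda)<\infty\}\in[0,\infty].
$$
If $\lambda_c<\infty$, then $G_k\to\infty$ as $|k|\to\infty$. In that case $G$ has compact sublevel sets and attains its infimum, and $Z(\lambda)<\infty$ for all $\lambda>\lambda_c$.

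We need two lemmas. The first writes $L_\lambda$ as a constant minus four non-negative terms. The second uses this to bound the entropy lost in a weak limit. By \textit{labels} for an input $X$ we mean $\Z^d$-valued random vectors $K,J$ such that, almost surely,
$$
X\in Q_K,\qquad Y\in Q_J,\qquad\Theta\doteq J-K-M\in\{0,1\}^d.
$$
One may always take $K=\lfloor X\rfloor$ and $J=\lfloor Y\rfloor$. The cubes are taken closed so that these relations survive weak limits.

\begin{lemma}\label{identity}
Let $\lambda\geq0$.

(a) We have $\sup_{X\in\Sigma^\ddag}L_\lambda(X)\geq\ln Z(\lambda)+h(N)-c_N$, also when $Z(\lambda)=\infty$.

(b) Suppose $Z(\lambda)<\infty$, and let $X$ be any input with $\E G(X)<\infty$ and labels $K,J$. Then $H(J)<\infty$. Put $\rho(k,m,\theta)\doteq Z(\lambda)^{-1}e^{-\lambda G_k}\,\P(M=m)\,2^{-d}$ on $\K\times\Z^d\times\{0,1\}^d$, and
\begin{align*}
R_1&\doteq D(\Lambda_{K,M,\Theta}\|\rho),& R_2&\doteq H(K,M,\Theta\,|\,J),\\
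R_3&\doteq D(\Lambda_{J,Y-J}\|\Lambda_J\otimes\upsilon),& R_4&\doteq\lambda\E[G(X)-G_K].
\end{align*}
Then $X\in\Sigma^\dag$ if and only if $R_3<\infty$, and in that case
\begin{equation}\label{four}
L_\lambda(X)=\ln Z(\lambda)+c_N-R_1-R_2-R_3-R_4\leq\ln Z(\lambda)+c_N.
\end{equation}
\end{lemma}

\begin{IEEEproof}
(a) Let $\K_0\subseteq\K$ be finite and non-empty, and put $Z_0=\sum_{k\in\K_0}e^{-\lambda G_k}$. Draw $K\in\K_0$ independently of $N$ with probabilities $e^{-\lambda G_k}/Z_0$, and put $X=x_K$. Then $X\in\Sigma^\ddag$, and $K$ and $J=\lfloor Y\rfloor$ are labels. Since $K=J-M-\Theta$,
$$
h(Y)-h(N)=I(K;Y)\geq H(K)-H(K|J)\geq H(K)-c_N.
$$
Now use $H(K)-\lambda\E G_K=\ln Z_0$ and let $\K_0$ increase to $\K$.

(b) Since $\alpha_0\leq G_K\leq G(X)$, the cross-entropy
$$
\E[-\ln\rho(K,M,\Theta)]=\lambda\E G_K+\ln Z(\lambda)+c_N
$$
is finite. It equals $H(K,M,\Theta)+R_1$, that is, $H(J)+R_2+R_1$. If $R_3<\infty$ then $Y$ has a density, and whenever $Y$ has a density, $J=\lfloor Y\rfloor$ almost surely. The remaining claims follow from (\ref{split}).
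\end{IEEEproof}

\begin{lemma}\label{limit}
Suppose $\lambda_c<\infty$ and $\beta>\alpha_0$. There is $X_\beta\in\Sigma^*$ with
$$
\E G(X_\beta)\leq\beta\qquad\text{and}\qquad L_{\lambda_c}(X_\beta)\geq h^*(\beta)-\lambda_c\beta.
$$
\end{lemma}

\begin{IEEEproof}
By (\ref{four}), $h^*(\beta)$ is finite. Take $X_i\in\Sigma^*$ with $\E G(X_i)\leq\beta$ and $h(Y_i)\to h^*(\beta)$, and label them by their integer parts $K_i=\lfloor X_i\rfloor$ and $J_i=\lfloor Y_i\rfloor$. The $X_i$ are tight because $G$ has compact sublevel sets. Along a subsequence, $(N,M,X_i,K_i,J_i)$ therefore converges in distribution to some $(N,M,X,K,J)$. Then $K,J$ are labels for $X$, and $\E G(X)\leq\beta$ by lower semicontinuity. If the $X_i$ are independent of $N$, so is $X$.

Fix $\lambda>\lambda_c$. Each of $R_1,\dots,R_4$ is lower semicontinuous along this subsequence. For $R_1$ and $R_3$ this is the joint lower semicontinuity of $D$. For $R_2$ it is Fatou's lemma, applied to the non-negative terms
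$$
\Lambda_{K,M,\Theta}(k,m,\theta)\ln\frac{\P(J=k+m+\theta)}{\Lambda_{K,M,\Theta}(k,m,\theta)}.
$$
For $R_4$ it holds because $G(x)-G_k$ is non-negative and lower semicontinuous on the closed set $\{(x,k):k\in\K,\ x\in Q_k\}$.

Since $L_\lambda(X_i)\geq h(Y_i)-\lambda\beta$, the four terms stay bounded. Lemma \ref{identity}(b) now shows that $X\in\Sigma^*$ and $L_\lambda(X)\geq h^*(\beta)-\lambda\beta$. The limit $X$ does not depend on $\lambda$, so we may let $\lambda\downarrow\lambda_c$.
\end{IEEEproof}

When $0<\lambda_c<\infty$ we put
$$
S_c\doteq\sum_{k\in\K}|G_k|e^{-\lambda_cG_k}\in[0,\infty].
$$

\begin{theorem}\label{att}
Let $N\in\N_d$ and let $G$ be a lower semicontinuous cost function. The following hold for $*=\dag$ and for $*=\ddag$.

(i) If $\lambda_c=\infty$, then $h^*(\beta)=\infty$ for all $\beta>\alpha_0$. Otherwise $h^*(\beta)$ is finite for all $\beta>\alpha_0$.

(ii) If $\lambda_c<\infty$, there is $\beta_c^*\in[\alpha_0,\infty]$ such that an optimal input at level $\beta>\alpha_0$ exists if and only if $\beta\leq\beta_c^*$. Its output law is unique.

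(iii) If $\lambda_c=0$, or if $0<\lambda_c<\infty$ and $S_c=\infty$, then $\beta_c^*=\infty$.

(iv) If $0<\lambda_c<\infty$ and $S_c<\infty$, then $\beta_c^\ddag<\infty$. If moreover $\ell\{G<\infty\}>0$, then $\beta_c^\dag<\infty$.
\end{theorem}

\begin{remark}\label{growth}
We have $\lambda_c=0$ whenever $G(x)/\ln|x|\to\infty$ as $|x|\to\infty$. This includes every convex cost that tends to infinity. In particular, for the costs of \cite[Thm.~2]{P}, capacity is achievable for every noise in $\N_1$, and no approximation of the noise is needed.
\end{remark}

\begin{IEEEproof}
\textit{Part (i).} If $h^*(\beta)$ is finite, then (\ref{mult}) and Lemma \ref{identity}(a) give $Z(\lambda)<\infty$ for every multiplier $\lambda$. Hence $\lambda_c<\infty$, and every multiplier is at least $\lambda_c$. Conversely, if $\lambda_c<\infty$ then $h^*$ is finite by (\ref{four}).

From now on $\lambda_c<\infty$. Adding a constant to $G$ changes neither $\lambda_c$ nor, since $G_k\to\infty$, the finiteness of $S_c$. We therefore assume $\alpha_0=\min G=0$.

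\textit{Part (ii).} Uniqueness follows from (\ref{pyth}). If $\lambda_c=0$, the input $X_\beta$ of Lemma \ref{limit} is optimal, and we take $\beta_c^*=\infty$. Suppose $\lambda_c>0$, and put
$$
\phi(\beta)\doteq h^*(\beta)-\lambda_c\beta\quad(\beta\geq0),\qquad
\beta_c^*\doteq\inf\{\beta\geq0:\phi(\beta)=\sup\phi\},
$$
with $\inf\emptyset=\infty$. The function $\phi$ is concave, and it is non-decreasing because multipliers are at least $\lambda_c$. It is thus strictly increasing up to $\beta_c^*$ and constant afterwards. Every $X\in\Sigma^*$ satisfies $L_{\lambda_c}(X)\leq\phi(\E G(X))$, so
\begin{equation}\label{chain}
\phi(\beta)\leq L_{\lambda_c}(X_\beta)\leq\phi(\E G(X_\beta))\leq\phi(\beta).
\end{equation}
If $0<\beta\leq\beta_c^*$, this forces $\E G(X_\beta)=\beta$, and $X_\beta$ is optimal.

Now suppose $X$ is optimal at a level $\beta>\beta_c^*$. Then $L_{\lambda_c}(X)=\sup\phi+\lambda_c(\beta-\E G(X))$. Hence $X$ maximizes $L_{\lambda_c}$ and has cost exactly $\beta$. Choose $\beta_1\in(\beta_c^*,\beta)$. By (\ref{chain}), $X_{\beta_1}$ also maximizes $L_{\lambda_c}$, and its cost is at most $\beta_1$. By (\ref{pyth}) the two outputs have the same entropy. The two costs must then be equal, a contradiction.

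\textit{Part (iii).} It remains to show that $\lambda_c>0$ and $\beta_c^*<\infty$ imply $S_c<\infty$. As just seen, $L_{\lambda_c}$ then has a maximizer $X\in\Sigma^*$. Put $J=\lfloor Y\rfloor$ and $\pi(j)=\P(J=j)$. By Lemma \ref{identity}(b), $H(J)<\infty$.

For $k\in\K$ let $J_k=\lfloor x_k+N\rfloor$. Then $J_k\in k+M+\{0,1\}^d$, so $H(J_k)\leq c_N$. Apply (\ref{pyth}) to the constant input $x_k$ and use data processing. This gives
$$
\E[-\ln\pi(J_k)]=H(J_k)+D(\Lambda_{J_k}\|\Lambda_J)\leq\lambda_cG_k+c,
$$
where $c=c_N+L_{\lambda_c}(X)-h(N)$. Let $M'$ have the law of $M$ and let $\Theta'$ be uniform on $\{0,1\}^d$, with $J,M',\Theta'$ independent. By Jensen's inequality,
$$
r_k\doteq\P(J-M'-\Theta'=k)\geq2^{-d}\,\E\pi(J_k)\geq2^{-d}e^{-c}e^{-\lambda_cG_k}\doteq t_k.
$$
The variable $J-M'-\Theta'$ has finite entropy. Also $-t\ln t$ increases on $(0,1/e)$, and $r_k<1/e$ for all but finitely many $k$. Hence $\sum_kt_k$ and $\sum_kt_k|\ln t_k|$ both converge, and so $S_c<\infty$.

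\textit{Part (iv).} Suppose that $\beta_c^*=\infty$. For $\beta\geq1$ let $X$ be optimal, with output density $q$ and multiplier $\lambda$. By concavity, $\lambda\in[\lambda_c,\lambda_1]$ for some $\lambda_1$ not depending on $\beta$. By (\ref{slack}), $\E G(X)=\beta$. We shall bound this cost independently of $\beta$.

Put $K=\lfloor X\rfloor$. For $k$ with $P_k\doteq\P(K=k)>0$, write $\E_k$ for expectation given $K=k$. The conditional entropy $H(M|K=k)$ is finite. The conditional output density is at most $q/P_k$, so by (\ref{split}),
\begin{equation}\label{upper}
\E_k[-\ln q(Y)]\leq-\ln P_k+h(Y|K=k)\leq-\ln P_k+H(M|K=k)+d\ln2.
\end{equation}
We claim that, for a constant $c_1$ depending on neither $k$ nor $\beta$,
\begin{equation}\label{lower}
\E_k[-\ln q(Y)-\lambda G(X)]\geq H(M|K=k)-c_1.
\end{equation}

In the independent problem, let $f(x)=\E[-\ln q(x+N)]-\lambda G(x)$ for $G(x)<\infty$. Applying (\ref{pyth}) to constant inputs gives $f\leq L_\lambda(X)$. Since $\E f(X)=L_\lambda(X)$, we have $f(X)=L_\lambda(X)$ almost surely. The left side of (\ref{lower}) is therefore $L_\lambda(X)$, which is at least $h(N)$ by comparison with a constant input of zero cost. As $H(M|K=k)=H(M)$, we may take $c_1=H(M)-h(N)$.

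In the dependent problem, use $\ell\{G<\infty\}>0$ to choose an integer $r$ and a set $A\subseteq[-r,r]^d$ of positive measure on which $G\leq r$. Averaging (\ref{opt}) over $y\in N+A$ gives, almost surely,
$$
q(Y)e^{\lambda G(X)}\leq w(M),\qquad
w(m)\doteq\frac{e^{\lambda_1r}}{\ell(A)}\,\Lambda_Y\big(m+[-r,r+1)^d\big).
$$
The sum $\sum_mw(m)=e^{\lambda_1r}(2r+1)^d/\ell(A)$ does not depend on $\beta$. Gibbs' inequality gives (\ref{lower}) with $c_1=\ln\sum_mw(m)$.

Put $\bar G_k=\E_kG(X)\geq G_k\geq0$. Together, (\ref{upper}) and (\ref{lower}) give $P_k\leq2^de^{c_1}e^{-\lambda_c\bar G_k}$. The function $(t+1/\lambda_c)e^{-\lambda_ct}$ decreases on $[0,\infty)$, so
$$
\beta=\sum_kP_k\bar G_k\leq2^de^{c_1}\sum_{k\in\K}\Big(G_k+\frac1{\lambda_c}\Big)e^{-\lambda_cG_k}.
$$
The right side is finite because $S_c<\infty$ and $G_k\to\infty$. It does not depend on $\beta$, which is a contradiction for large $\beta$.
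\end{IEEEproof}

\section{Optimal Curves}
\label{curves}

We now take $d=1$ and ask when the dependent optimum lies on a curve $X=g(N)$. We use one classical fact \cite[Thm.~2.9]{San}. Let $G:\R\to\R$ be convex and bounded below. Among couplings of two given laws, the monotone one minimizes $\E G(Y-N)$. It is the only minimizer if $G$ is strictly convex and the minimum is finite.

\subsection{Convex Costs}

Let $G\in\C^1(\R)$ be convex. Let $N\in\N_1$ have a density $p_N$ that is continuous and positive on an interval $(a,b)$, possibly unbounded, and zero elsewhere. The boundary value problem of \cite[Thm.~1]{P} asks for $g\in\C^1(a,b)$ and $C,\lambda>0$ such that
\begin{equation}\label{EL}
p_N(n)=C(1+g'(n))\,e^{-\lambda\left(\int G'(g(n))\,dn+G(g(n))\right)},
\end{equation}
\begin{equation}\label{BC}
\lim_{n\downarrow a}\frac{p_N(n)}{1+g'(n)}=\lim_{n\uparrow b}\frac{p_N(n)}{1+g'(n)}=0,\qquad\E G(g(N))=\beta.
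\end{equation}
For $g\in\C^1$ with $g'>-1$, put $T(n)=n+g(n)$ and $S=T^{-1}$. The density $q$ of $T(N)$ satisfies $q\circ T=p_N/T'$. With $V=-\ln q$, equation (\ref{EL}) is equivalent to
\begin{equation}\label{score}
V'(y)=\lambda G'(y-S(y))
\end{equation}
on the range of $T$. The limits in (\ref{BC}) say that $q$ tends to zero at both ends of this range.

Suppose first that $g$ is a solution. If the range of $T$ had a finite right end, then $y-S(y)$, and hence $V'$, would be bounded above near it. Then $q$ could not tend to zero there. The left end is symmetric, so $T$ maps onto $\R$. For fixed $n$, the function $V(y)-\lambda G(y-n)$ has derivative $\lambda[G'(y-S(y))-G'(y-n)]$. This is non-negative for $y<T(n)$ and non-positive for $y>T(n)$, which proves (\ref{opt}).

By (\ref{sup}), $e^{-\lambda G}$ is integrable. Thus $G(x)\to\infty$ as $|x|\to\infty$, and $q$ is bounded. Lemma \ref{identity}(b) and (\ref{split}) give $g(N)\in\Sigma^\dag$, and Theorem \ref{char} shows that $g(N)$ is optimal. The optimal output law is unique and $T$ is increasing, so there is at most one solution $g$.

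Conversely, suppose $G(x)\to\infty$ as $|x|\to\infty$. By Remark \ref{growth} an optimum exists. By Remark \ref{finite} its output density $q$ is positive almost everywhere and its multiplier is positive. In terms of distribution functions, $T=F_Y^{-1}\circ F_N$ is then an increasing homeomorphism of $(a,b)$ onto $\R$. The input $g(N)=T(N)-N$ has the same output law and no larger cost. It is therefore optimal, and its cost is $\beta$ by (\ref{slack}).

Applying (\ref{opt}) to this input gives, for $y,y'$ outside a null set,
\begin{equation}\label{two}
V(y')-V(y)\leq\lambda\big[G(y'-S(y))-G(y-S(y))\big].
\end{equation}
Interchanging $y$ and $y'$ gives a matching lower bound. Hence $V$ has a locally Lipschitz version, for which both bounds hold everywhere. Since $S$ and $G'$ are continuous, letting $y'\to y$ gives (\ref{score}). Thus $q$ is positive and $\C^1$, $T$ is $\C^1$, and (\ref{EL}) holds.

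To obtain the boundary conditions, let $x_0$ minimize $G$ and put $c=\max_{|s|\leq1}G(x_0+s)-G(x_0)$. By convexity, $G(x+s)-G(x)\leq c$ for $s\in[0,1]$ if $x\leq x_0$, and for $s\in[-1,0]$ if $x\geq x_0$. So (\ref{two}) gives $q(y)\leq e^{\lambda c}\,\P(|Y-y|\leq1)$, which tends to zero as $|y|\to\infty$. We record the outcome.

\begin{corollary}\label{curve}
Let $G\in\C^1(\R)$ be convex and let $\beta>\alpha_0$. Let $N\in\N_1$ have a density that is continuous and positive on $(a,b)$ and zero elsewhere. Then (\ref{EL})--(\ref{BC}) has a solution if and only if $G(x)\to\infty$ as $|x|\to\infty$. In that case $g$ is unique, $g(N)$ attains $h^\dag(\beta)$, and the optimal output density satisfies (\ref{score}) on $\R$.
\end{corollary}

\begin{remark}\label{huber}
If $G$ is strictly convex, $g(N)$ is the only optimal input. Without strict convexity this can fail, contrary to the last assertion of \cite[Thm.~1]{P}. Take $G(x)=x^2$ for $|x|\leq1$ and $G(x)=2|x|-1$ otherwise, and let $\beta>1$. Then $|g|>1$ somewhere, so for a short interval $I$ the set $T(I)-I$ lies where $G$ is affine. On the event $\{N\in I\}$, recouple $N$ and $Y$ independently. This changes neither the output law nor the cost.
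\end{remark}

\begin{remark}
In any dimension, a transport problem with finite value, an absolutely continuous source, and a finite, non-negative, convex, superlinear cost has an optimal map \cite[Cor.~1.2]{BB}. For such $G$ and every $N\in\N_d$, Theorem \ref{att} therefore yields an optimal input of the form $g(N)$.
\end{remark}

\subsection{Non-Convex Costs}

Let $G\in\C^2(\R)$ be non-convex, with $G'(x)\to\pm\infty$ as $x\to\pm\infty$. Normalize $\min G=0$ and fix $\beta>0$. Let $N$ be uniform on $I=(0,\epsilon)$, with $\epsilon\leq1$. An optimal input exists by Remark \ref{growth}. We show that, for small $\epsilon$, none is a function of $N$.

We first bound the optimal output density uniformly in $\epsilon$. By (\ref{four}), $h^\dag(\beta)\leq\ln Z(1)+\ln2+\beta$. Let $X_0$ be independent of $N$ and uniform on a fixed interval where $G\leq\beta/2$. Then $h^\dag(\beta/2)\geq h(X_0)$. By concavity, the multiplier $\lambda$ is bounded above independently of $\epsilon$. Remark \ref{finite} gives $\lambda>0$ and $0<q\leq\bar q$ almost everywhere, with $\bar q$ independent of $\epsilon$.

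By Sard's theorem there is $x_1$ such that $G''(x_1)<0$ and $G'(x_1)$ is a regular value of $G'$. The largest solution $x_0$ of $G'(x_0)=G'(x_1)$ has $G''(x_0)>0$. Choose $\delta>0$ with $G''>0$ on $(x_0-2\delta,x_0+2\delta)$, and put $O_0=(x_0-\delta,x_0+\delta)$. Choose an open interval $O_1\ni x_1$ on which $G''<0$ and such that $G'(O_1)\subseteq G'(O_0)$. We take
$$
\epsilon<\min\{1,\ 1/\bar q,\ \delta,\ \ell(O_1)\}.
$$

Suppose $X=g(N)$ is optimal, with $g$ Borel. Put $T(n)=n+g(n)$, $\Phi=\lambda G$ and $V=-\ln q$. By (\ref{opt}) there is a Borel set $A\subseteq I$ of full measure such that
\begin{equation}\label{envelope}
U(n)\doteq V(T(n))-\Phi(T(n)-n)\geq V(T(n'))-\Phi(T(n')-n),\qquad n,n'\in A,
\end{equation}
with all terms finite. Adding the same inequality with $n$ and $n'$ interchanged gives, for $n<n'$,
$$
\int_n^{n'}\Phi'(T(n)-t)\,dt\leq\int_n^{n'}\Phi'(T(n')-t)\,dt.
$$
Since $\Phi'(x)\to\pm\infty$, the map $T$ is bounded above on $A\cap(0,n')$ and bounded below on $A\cap(n,\epsilon)$. So $T$ is locally bounded. By (\ref{envelope}), $U$ is locally a supremum of functions with uniformly bounded first and second derivatives. It therefore extends to a locally semiconvex function on $I$.

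For $n\in A$, the function $t\mapsto U(t)+\Phi(T(n)-t)$ is minimal at $t=n$. After removing a null set from $A$, we may assume that $U$ is twice differentiable at each point of $A$, and then
\begin{equation}\label{second}
U'(n)=\Phi'(g(n)),\qquad U''(n)+\Phi''(g(n))\geq0,\qquad n\in A.
\end{equation}

We claim that $U$ is convex. If not, semiconvexity implies that $U''<0$ on a subset of $A$ of positive measure. There $\Phi''(g(n))>0$ by (\ref{second}). On a smaller set $A_1$ of positive measure, $g$ takes its values in a single component $O$ of $\{\Phi''>0\}$, so that $g=(\Phi'|_O)^{-1}\circ U'$. The restriction of $T$ to $A_1$ thus has derivative $1+U''/\Phi''(g)\in[0,1)$. Hence $T(A_1)$ has outer measure at most $\ell(A_1)$, and
$$
\ell(A_1)/\epsilon=\P(N\in A_1)\leq\P(Y\in T(A_1))\leq\bar q\,\ell(A_1).
$$
This contradicts $\epsilon<1/\bar q$ and proves the claim.

The set $A_2=\{n\in A:g(n)\in O_1\}$ has positive measure, because $q>0$ almost everywhere and $\epsilon<\ell(O_1)$. On $A_2$ define $\tilde g=(\Phi'|_{O_0})^{-1}\circ U'$, which is non-decreasing. The map $n\mapsto n+\tilde g(n)$ does not decrease distances, so its image is not a null set. On the other hand, $T(A)$ contains almost every real number. Hence there are $n\in A_2$ and $n'\in A$ with
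$$
y\doteq n+\tilde g(n)=T(n').
$$
Both $n$ and $n'$ are critical points of $t\mapsto U(t)+\Phi(y-t)$. This function is strictly convex on $I$, since $|y-t-x_0|<2\delta$ there. So $n=n'$ and $g(n)=\tilde g(n)$, which is impossible because $O_0$ and $O_1$ are disjoint.

For convex $G$, the monotone coupling turns any optimal input into a function of the noise. We have obtained the following equivalence.

\begin{theorem}\label{graph}
Let $G\in\C^2(\R)$ satisfy $G'(x)\to\pm\infty$ as $x\to\pm\infty$, and fix $\beta>\alpha_0$. Then $h^\dag(\beta)$ is attained by an input of the form $g(N)$ for every $N\in\N_1$ if and only if $G$ is convex. If $G$ is not convex, this fails for the uniform noise on $(0,\epsilon)$ for all sufficiently small $\epsilon$, although an optimal input exists.
\end{theorem}

\section{Capacity-Achieving Outputs}
\label{capacity}

Let $d=1$ and $G(x)=x^2$, and let $N$ be as in Corollary \ref{curve}, with finite variance $\sigma^2$. Write $Y_\beta^\dag$ and $Y_\alpha^\ddag$ for the optimal outputs of the two problems. According to \cite[Thm.~2]{P}, for certain non-Gaussian noises each $Y_\alpha^\ddag$ has the law of some $Y_\beta^\dag$. For Gaussian noise this is true, since the two outputs are Gaussian with variances $\sigma^2+\alpha$ and $(\sigma+\sqrt\beta)^2$. We show that it fails at large powers for every other such noise.

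Suppose the identity holds along a sequence $\alpha\to\infty$, and let $Y$ have the common law. By translation we may assume $\E N=0$. Put $s^2=\alpha+\sigma^2$ and $W=Y/s$, so that $\E W^2\leq1$. Compare the capacity-achieving input with a Gaussian input of variance $\alpha$. By \cite[Lemma~1]{GSV}, the mutual information between $N$ and its sum with an independent Gaussian variable of variance $\alpha$ is $\sigma^2/(2\alpha)+o(1/\alpha)$. Therefore
$$
h(Y)\geq\frac12\ln(2\pi e\alpha)+\frac{\sigma^2}{2\alpha}+o(1/\alpha).
$$
For a standard Gaussian variable $\Xi$, it follows that
$$
D(\Lambda_W\|\Lambda_\Xi)\leq\frac12\ln(2\pi es^2)-h(Y)=o(s^{-2}).
$$
Let $f$ be smooth with compact support. Pinsker's inequality and the identity $\E[\Xi f(\Xi)]=\E f'(\Xi)$ give
\begin{equation}\label{stein}
\E[Wf(W)]-\E f'(W)=o(1/s).
\end{equation}

Now realize $Y$ as $T(N)$, with $T$ the increasing map of Corollary \ref{curve}, and realize $\Xi$ as $F_\Xi^{-1}(F_N(N))$. Then $W\to\Xi$ almost surely, by convergence of quantiles. Equation (\ref{score}) reads $-q'(y)=2\lambda(y-S(y))q(y)$. Integration by parts gives $\E[(Y-N)f(W)]=\tau\,\E f'(W)$, where $\tau=1/(2\lambda s)$. With (\ref{stein}), this becomes
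$$
\E[Nf(W)]=(s-\tau)\,\E f'(W)+o(1).
$$
Choosing one $f$ with $\E f'(\Xi)\neq0$ shows that $s-\tau$ has a finite limit $c$. Then $\E[(N-c\,\Xi)f(\Xi)]=0$ for every $f$. Since $N$ is a function of $\Xi$, we get $N=c\,\Xi$. This proves the following.

\begin{theorem}\label{gauss}
Let $G(x)=x^2$. Let $N\in\N_1$ have finite variance and a density that is continuous and positive on an interval and zero elsewhere. If $N$ is not Gaussian, then for all sufficiently large $\alpha$ the law of $Y_\alpha^\ddag$ differs from that of $Y_\beta^\dag$ for every $\beta>0$.
\end{theorem}

\section{Examples}
\label{examples}

\subsection{Logarithmic Costs}

For $\theta\geq0$ consider on $\R^d$ the cost
$$
G(x)=\ln(e+|x|)+\theta\ln\ln(e+|x|).
$$
It is Lipschitz, so $G_k=G(k)+O(1)$ and $\lambda_c=d$. The series $S_c$ converges together with $\int^\infty r^{-1}(\ln r)^{1-d\theta}\,dr$. Thus capacity is finite for every $N\in\N_d$, and it is achievable at all levels if and only if $\theta\leq2/d$. The same holds for $h^\dag$. For $\theta>2/d$, even the Gaussian channel has no capacity-achieving input at large $\beta$.

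The threshold can equal $\alpha_0$. Let $\theta>2/d$ and let the noise density be proportional to $e^{-dG}$, so that $N\in\N_d$. By concavity in $|x|$ we have $G(y)+G(0)\leq G(n)+G(y-n)$. Hence $X=0$ satisfies (\ref{opt}) with $\lambda=d$ and maximizes $L_{\lambda_c}$. The function $\phi$ in the proof of Theorem \ref{att} is then constant. So $h^\dag(\beta)=h(N)+d(\beta-1)$, and this value is attained for no $\beta>1$.

\subsection{Uniform Noise with Average Cost and Amplitude Constraints}

Let $N$ be uniform on $[-\vartheta,\vartheta]$, and require $X\geq0$ and $\E X\leq\beta$, where $0<\beta\leq\vartheta$. Thus $G(x)=x$ for $x\geq0$ and $G(x)=\infty$ otherwise. Put $s=2\sqrt{\beta\vartheta}$ and $n_0=\vartheta-s$, and define
$$
Y=N\quad\text{if }N\leq n_0,\qquad Y=n_0+s\ln\frac{s}{\vartheta-N}\quad\text{if }N>n_0.
$$
Then $X=Y-N\geq0$ and $\E X=s^2/(4\vartheta)=\beta$. The output density is $q(y)=(2\vartheta)^{-1}e^{-(y-n_0)^+/s}$ for $y\geq-\vartheta$. The function $q(y)e^{y/s}$ is non-decreasing, and it is constant for $y\geq n_0$. So (\ref{opt}) holds with $\lambda=1/s$, and Theorem \ref{char} gives
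$$
h^\dag(\beta)=\ln2\vartheta+\sqrt{\beta/\vartheta}.
$$
For $\vartheta=3$ and $\beta=0.3$ this is about $2.108$ nats, which corrects the numerical value $10.0745$ reported in \cite{P}. Since $\lambda_c=0$, capacity is achievable in this example, also contrary to \cite{P}.

\section{A Remark on the Gain from Dependence}
\label{gain}

Theorem \ref{gauss} rules out a general identity between the two optimal outputs, but their entropies remain comparable. Let $N\in\N_d$, let $G$ be lower semicontinuous with $\lambda_c<\infty$, and let $\lambda$ be a multiplier for $h^\ddag$ at $\beta$. By (\ref{mult}) and Lemma \ref{identity},
$$
\ln Z(\lambda)+\lambda\beta+h(N)-c_N\leq h^\ddag(\beta)\leq h^\dag(\beta)\leq\ln Z(\lambda)+\lambda\beta+c_N.
$$
Letting the input depend on the noise therefore raises the maximum output entropy by at most $2c_N-h(N)$. This bound involves neither the cost function nor the cost level.

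\end{document}
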